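# Tissue prevalence parameters in spatial random effects models with a fixed boundary and the Cheeger constant of the mask

Claude

*Autonomous unpublished manuscript*

**Abstract** We study maximum likelihood when a hidden Potts model with $M$ tissues, tissue prevalence parameters, and fixed labels outside a mask is fitted to a non-random scene. We assume Gaussian noise, positive limiting tissue proportions, and a vanishing fraction of neighboring voxels in different tissues. Suppose that the tissues other than the boundary tissue have smaller total volume than the largest Cheeger set of the mask. Then each estimated prevalence parameter, divided by the estimated granularity and the voxel width, converges to the Cheeger constant of the mask. This limit does not depend on the image. Suppose also that the Cheeger set is unique, as it is for a rectangle. Then the fitted field generates, asymptotically, either a blank image or that set filled with one tissue. Replacing all prevalence estimates by a single function of the mask and the granularity costs less than $\log M$ in log-likelihood. Reversible single-site samplers for the fitted field are exponentially slow. For two tissues, with an exact E-step and the other parameters held fixed, a stochastic approximation EM algorithm started at the maximum likelihood estimate moves steadily away from it with probability bounded away from zero.

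**Keywords** Cheeger constant · Hidden Potts model · Image segmentation · Phase coexistence · Stochastic approximation

## 1 Introduction

Hidden Markov random fields (MRFs) are a standard tool for assigning the voxels of a noisy image to tissues (Besag, 1986). Zhu et al. (2007) treated them as spatial random effects models and proposed a stochastic approximation expectation-maximization (SAEM) algorithm for the maximum likelihood estimate. Their analysis of brain images has two notable features. First, the MRF has parameters for the prevalence of the tissues as well as a granularity parameter. Second, the labels outside the irregular region being segmented, which we call the mask, are fixed at grey matter. At zero granularity, the prevalence parameters are the log odds of the tissues. We ask what they estimate when the granularity is also estimated and the scene consists of large homogeneous regions.

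Existing theory for hidden MRFs assumes that the labels are drawn from the fitted family (Younes, 1989; Comets and Gidas, 1992; Lee et al., 2025), and so it does not apply to such a scene. Samples from pairwise MRFs are known to look unlike real scenes (Tjelmeland and Besag, 1998), and fitted random graph models can be multimodal (Rinaldo et al., 2009). The closest result is due to Schonmann and Shlosman (1996). They considered the planar Ising model at a fixed subcritical temperature, in a square of side $L$ whose boundary opposes a field of order $1/L$. They showed that a variational problem determines the field at which a large droplet appears. Borgs and Kotecký (1990) described the window of width 1/volume around a first-order transition, and Schonmann (1994) showed that single-site dynamics are slow near coexistence. In these three papers the parameters are given rather than estimated.

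We show that, under the conditions stated below, maximum likelihood drives the parameters into such a window. The location of the window is determined by the mask and the granularity, and the tissue proportions only select a point inside it. We also derive consequences for the SAEM algorithm. Proofs are given in the Appendix.

## 2 Spatial random effects models with a fixed boundary

### 2.1 Definition of the model

Let $d\ge2$, and let the mask $\Omega\subset\mathbb R^d$ be the closure of a nonempty bounded open set with Lipschitz boundary. The voxel at $s\in\mathbb Z^d$ is $Q_s=L^{-1}(s+[0,1)^d)$. Put $S=\{s:Q_s\cap\Omega\neq\emptyset\}$ and $n=|S|$. Then $n/L^d\to|\Omega|$, and $O(L^{d-1})$ lattice edges leave $S$.

A *labeling* is a map $b:\mathbb Z^d\to\{0,\dots,M-1\}$ that vanishes outside $S$, where $M\ge2$. Let $U(b)$ be the number of nearest-neighbor pairs with different labels, and let $n_k(b)$ be the number of sites of $S$ with label $k$. Write $\boldsymbol n=(n_1,\dots,n_{M-1})^T$. The fitted model is defined as follows.

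(i) Given $b$, the observations $y(s)$, $s\in S$, are independent, and $y(s)\sim N(\beta_k,e^{\sigma_k})$ when $b(s)=k$. We write $\theta_k=(\beta_k,\sigma_k)$ and $\theta=(\theta_0,\dots,\theta_{M-1})$.

(ii) The labeling has the distribution
$$\pi_{\tau,h}(b)=\exp\{-\tau U(b)+h^T\boldsymbol n(b)\}/C(\tau,h). \tag{1}$$

Here $\tau$ is the granularity and $h_1,\dots,h_{M-1}$ are the prevalence parameters. For $M=2$, (1) is Eq. (32) of Zhu et al. (2007), with grey matter as tissue 0, $\tau=\tau_2$, and $h_1=-\tau_1(2)$. Let $\ell(\xi)$ be the observed-data log-likelihood of $\xi=(\theta,\tau,h)$, and let $\hat\xi$ be a maximizer.

We make the following assumptions as $L\to\infty$.

(A1) The parameter $\theta$ ranges over a compact set $\Theta$ on which $\beta_0,\dots,\beta_{M-1}$ are distinct and always in the same order. Further, $h\in\mathbb R^{M-1}$ and $\tau\in[0,T_L]$, where $T_L$ is any finite sequence tending to infinity.

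(A2) The data follow (i) with a fixed $\theta^0\in\Theta$ and a non-random labeling $b^0=b^0_L$.

(A3) $U(b^0)=o(L^d)$, and $n_k(b^0)/L^d\to v_k>0$ for $k=0,\dots,M-1$.

Assumption (A3) imposes no rate, so the tissues may be finely folded. We write $v=(v_1,\dots,v_{M-1})^T$ and $\bar v=v_1+\dots+v_{M-1}$.

### 2.2 The Cheeger constant of the mask

For $A\subset\mathbb R^d$, let $\mathrm{Per}_j(A)$ be the total variation of $\partial_j1_A$, and let $\mathrm{Per}(A)=\sum_j\mathrm{Per}_j(A)$. For a union of voxels, this is the area of the boundary. Sets are identified up to null sets. We use three standard facts (see Ambrosio et al., 2000, Chapter 3; the last inequality is the isoperimetric inequality for the cube).

(P1) Per is lower semicontinuous for the distance $|A\triangle A'|$. The subsets of a ball with perimeter at most a given constant form a compact family.

(P2) $|A\triangle(A+te_j)|\le|t|\,\mathrm{Per}_j(A)$.

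(P3) Per is subadditive under unions, and $\mathrm{Per}(A)\ge2d|A|^{1-1/d}$ for bounded $A$.

Define
$$\kappa=\min_{A\subset\Omega,\ |A|>0}\frac{\mathrm{Per}(A)}{|A|},\qquad \psi(\lambda)=\max_{A\subset\Omega}\{\lambda|A|-\mathrm{Per}(A)\}. \tag{2}$$
Both extrema are attained, by (P1) and (P3). The number $\kappa>0$ is the *Cheeger constant* of the mask for this perimeter, and the minimizers are its *Cheeger sets* (see Kawohl and Novaga, 2008). Let $v^*$ be the largest volume of a Cheeger set. Then
$$\psi(\lambda)=0\ \text{ for }\lambda\le\kappa,\qquad \psi(\lambda)\ge(\lambda-\kappa)v^*\ \text{ for }\lambda\ge\kappa. \tag{3}$$

## 3 Maximum likelihood estimate

### 3.1 First-order derivatives of the log-likelihood function

Because $h$ is unconstrained, a maximizer satisfies
$$E[\boldsymbol n(b)\mid y,\hat\xi]=E_{\hat\tau,\hat h}[\boldsymbol n(b)], \tag{4}$$
where the right side is an expectation under (1). Let $D(b)$ be the number of sites at which $b\ne b^0$.

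**Lemma 1.** *Assume (A1)–(A3). With probability tending to one, $\hat\xi$ exists. Moreover, in probability,*
$$\hat\tau\to\infty,\qquad E[D(b)\mid y,\hat\xi]/n\to0,\qquad E_{\hat\tau,\hat h}[\boldsymbol n(b)]/L^d\to v.$$

### 3.2 The normalizing factor

Let $\mathcal X$ consist of the measurable maps $x:\mathbb R^d\to\{0,\dots,M-1\}$ that vanish outside a fixed large ball, with the metric $\rho(x,x')=|\{x\neq x'\}|$. A labeling $b$ defines $\bar b\in\mathcal X$ by $\bar b=b(s)$ on $Q_s$. Put $V_k(x)=|\{x=k\}|$ for $k\geq1$, and
$$I(x)=\tfrac12\Big[\mathrm{Per}\{x\ne0\}+\sum_{k\ge1}\mathrm{Per}\{x=k\}\Big] \tag{5}$$
if $x=0$ almost everywhere outside $\Omega$. Otherwise put $I(x)=\infty$. At $x=\bar b$, the right side of (5) equals $U(b)/L^{d-1}$.

**Lemma 2.** *Let $L\to\infty$ and $\tau\to\infty$ at any relative rate. Put $a=\tau L^{d-1}$, and suppose that $Lh/\tau\to\boldsymbol\lambda\in\mathbb R^{M-1}$. Write $\lambda_{\max}=\max_k\lambda_k$. Then*
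$$a^{-1}\log\{C(\tau,h)/C(\tau,0)\}\to\psi(\lambda_{\max}).$$
*Under $\pi_{\tau,h}$, $\bar b$ satisfies a large deviation principle in $\mathcal X$ with speed $a$ and good rate function*
$$I(x)-\boldsymbol\lambda^TV(x)+\psi(\lambda_{\max}).$$

Cerf and Pisztora (2001) proved large deviation principles of this type at fixed temperature. We need a version in which $\tau$ diverges, possibly so slowly that small islands dominate $\log C$. It follows from classical Peierls estimates.

### 3.3 Limit of the maximum likelihood estimate

Let $\mathcal L(\bar v)$ be the set of minimizers of $\psi(\lambda)-\lambda\bar v$, and let $\mathbf 1$ be the vector of ones.

**Theorem 1** (First-order limit). *Assume (A1)–(A3). The distance from $L\hat h/\hat\tau$ to $\{\lambda\mathbf 1:\lambda\in\mathcal L(\bar v)\}$ tends to zero in probability. In particular, if $\bar v<v^*$, then*
$$L\hat h_k/\hat\tau\to\kappa\quad\text{in probability},\qquad k=1,\dots,M-1. \tag{6}$$

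The limit in (6) involves neither the shapes nor the volumes of the tissues, nor the noise. To find where the volumes enter, we add one assumption.

(A4) The mask has a unique Cheeger set $A^*$, and $\bar v<v^*=|A^*|$.

Put $p_k=v_k/v^*$ for $k\ge1$ and $p_0=1-\bar v/v^*$. For large $L$, there is a unique real number $h^*_L(\tau)$ such that
$$E_{\tau,\,h^*_L(\tau)\mathbf 1}[n_1+\dots+n_{M-1}]=(1-1/M)\,v^*L^d,$$
because the left side increases strictly from 0 to $n$ with the common field. The function $h_L^*$ does not involve the data.

**Theorem 2** (Fitted field and second-order limit). *Assume (A1)–(A4). The following limits hold in probability.*

(a) *For $0<\epsilon<v^*/2$ and $k=0,\dots,M-1$,*
$$\pi_{\hat\tau,\hat h}\{\rho(\bar b,\,k1_{A^*})<\epsilon\}\to p_k.$$

(b) *For $k\geq1$,*
$$v^*L^d\{\hat h_k-h_L^*(\hat\tau)\}\to\log(p_k/p_0).$$

(c) *The log-likelihood satisfies*
$$\ell(\hat\xi)-\ell(\hat\theta,\hat\tau,h^*_L(\hat\tau)\mathbf 1)\to\sum_{k=0}^{M-1}p_k\log(Mp_k)<\log M,$$
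*and $-L^{-2d}\partial_h^2\ell(\hat\xi)\to v^*\mathrm{diag}(v)-vv^T$.*

Thus the fitted field reproduces the tissue volumes only on average. It generates a blank image with probability $p_0$, and it fills the Cheeger set with tissue $k$ with probability $p_k$. The limit in (c) is the log-likelihood gain, over equal probabilities, per observation of a multinomial sample with proportions $p_k$. In this sense, the whole image counts as one observation on prevalence.

### 3.4 Behavior of the SAEM algorithm

The SAEM algorithm estimates the right side of (4) from a persistent Markov chain. Define
$$B=\sup_{0<u<v^*}\big[\inf\{\mathrm{Per}(A):A\subset\Omega,\ |A|=u\}-\kappa u\big].$$

For $M=2$, we consider the following idealized version of the algorithm. Hold $\theta$ and $\tau$ at $\hat\theta$ and $\hat\tau$, start from $h^0=\hat h$, and iterate
$$h^i=h^{i-1}+\gamma_i\big\{E[n_1\mid y,\hat\theta,\hat\tau,h^{i-1}]-\bar n^{\,i}\big\}. \tag{7}$$
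Here $\bar n^{\,i}$ is the average of $n_1$ over the $i$th block of a random-scan Metropolis chain for $\pi_{\hat\tau,h^{i-1}}$. Each block starts where the previous one ended, and the first starts from an exact draw from $\pi_{\hat\tau,\hat h}$. The gains $\gamma_i>0$ and the block lengths are arbitrary and may depend on the past.

**Theorem 3.** *Assume (A1)–(A4).*

(a) *We have $B>0$. For each $B'<B$, with probability tending to one, every Markov chain that is reversible for $\pi_{\hat\tau,\hat h}$ and changes at most one site per step has spectral gap at most $\exp(-B'\hat\tau L^{d-1})$.*

(b) *Let $M=2$ and $r>1$. There is $c>0$ such that the following event has conditional probability, given $y$, at least $p_0-o_P(1)$. Until $h^i$ first exceeds $r\hat h$, every iteration of (7) completed within the first $\exp(c\hat\tau L^{d-1})$ Metropolis updates satisfies*
$$h^i-h^{i-1}\ge\gamma_i v_1L^d/3.$$

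On this event, the simulated score keeps one sign and stays of order $n$, although the exact score at the starting point is zero. This does not contradict the convergence theorem of Zhu et al. (2007), which concerns infinitely many iterations on a fixed lattice.

## 4 Examples

### 4.1 Rectangular mask

Let $\Omega=\prod_j[0,\alpha_j]$. A line in direction $j$ that meets $A\subset\Omega$ in positive length crosses its boundary at least twice. Hence $\mathrm{Per}_j(A)\ge2|A|/\alpha_j$. Equality for all $j$ forces $1_A$ to be constant on $\Omega$. Therefore $\kappa=2\sum_j\alpha_j^{-1}$ and $A^*=\Omega$, so (A4) holds for every scene satisfying (A3).

For the unit square, Theorem 1 gives $\hat h_k\sim4\hat\tau/L$. If tissues 1 and 2 occupy 1% and 40% of the square, then Theorem 2 gives $\hat h_2-\hat h_1\sim(\log40)/n$, whereas their log odds differ by $\log 40$. For two tissues, the likelihood ratio statistic for the restriction $h=h^*_L(\tau)$ is eventually below $2\log2\approx1.39$, whatever the proportions. Finally, $B=\sup_u(4\sqrt u-4u)=1$.

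### 4.2 Mask with two components

Let $\Omega$ consist of two disjoint closed squares with sides $\alpha_1>\alpha_2$. Then $\psi(\lambda)=\sum_i(\lambda\alpha_i^2-4\alpha_i)_+$. Theorem 1 shows that $L\hat h_k/\hat\tau$ tends to $4/\alpha_1$ when $\bar v<\alpha_1^2$, and to $4/\alpha_2$ when $\bar v>\alpha_1^2$.

In the first case, the fitted field leaves the smaller square asymptotically blank. This is so even if tissues $1,\dots,M-1$ lie entirely in the smaller square.

## 5 Discussion

Under (A1)–(A4), the prevalence parameters mainly offset the cost of the fixed boundary, and they should not be read as tissue frequencies. The segmentation itself remains consistent, by Lemma 1. Theorem 2(c) shows that little likelihood is lost by computing these parameters from the mask and the granularity.

Zhu et al. (2007) reported $(\tau_1(2),\tau_2)=(-3.62,1.84)$ and $(-3.50,1.77)$. In the autologistic coding of Huffer and Wu (1998), which they cite, the field is $\tau_1(2)+2\tau_2$, giving the small values $0.06$ and $0.04$. We cannot confirm that this coding was used, and we do not claim that their slice is in our asymptotic regime.

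Two questions remain open. When the boundary density stays positive, we expect Per to be replaced by the surface tension at the limiting granularity, if that limit lies in the ordered phase. In addition, Theorem 3(b) updates only one parameter, and we have not determined the behavior of the algorithm when all parameters move.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Let $R(b,\theta)$ be the density of $y$ given $(b,\theta)$, divided by its true density. Maximizing $\ell$ is equivalent to maximizing
$$\Lambda(\xi)=\sum_b\pi_{\tau,h}(b)R(b,\theta).$$

*Step 1: a lower bound.* Keeping only the edges $(s-e_1,s)$, $s\in S$, gives $C(\tau,0)\le\{1+(M-1)e^{-\tau}\}^n$. Choose $\tau_L\le T_L$ with $\tau_L\to\infty$ and $\tau_LU(b^0)=o(n)$. Since $R(b^0,\theta^0)=1$,
$$\sup_\xi\Lambda(\xi)\ge\pi_{\tau_L,0}(b^0)=e^{-o(n)}. \tag{8}$$

*Step 2: a test.* We follow the testing method of Schwartz (1965). Fix $\delta\in(0,1)$, and let $F_{\theta_j}$ be the normal distribution function with parameter $\theta_j$. For a stochastic matrix $q=(q_{kj})$, put
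$$\Delta(q,\theta)=\max_k\Big\|\sum_jq_{kj}F_{\theta_j}-F_{\theta^0_k}\Big\|_\infty .$$
Finite normal mixtures are identifiable (Teicher, 1963). Hence $\Delta=0$ implies that $\theta$ is a permutation of $\theta^0$. By (A1), it then implies that $\theta=\theta^0$ and that $q$ is the identity. By compactness, there is $\eta>0$ such that $\Delta\ge2\eta$ whenever $\max_k(1-q_{kk})\ge\delta$.

Let $\mathcal T$ be the event that $\sum_sy(s)^2\le c_0n$ and that, for every $k$, the empirical distribution function of $\{y(s):b^0(s)=k\}$ is uniformly within $\eta$ of $F_{\theta_k^0}$. For large $c_0$, its true probability tends to one.

Given $b$, let $q_{kj}$ be the fraction of true tissue $k$ that $b$ labels $j$. If $D(b)\ge\delta n$, then $\max_k(1-q_{kk})\ge\delta$. Under $(b,\theta)$, the event $\mathcal T$ then requires some empirical distribution function, at a fixed point, to deviate from its mean by at least $\eta$. Hoeffding's inequality gives $c_1>0$ such that, for large $L$,
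$$E[1_{\mathcal T}R(b,\theta)]=\Pr\nolimits_{b,\theta}(\mathcal T)\le e^{-c_1n}\qquad\text{if }D(b)\ge\delta n. \tag{9}$$

*Step 3: uniformity.* On $\mathcal T$, $\log R(b,\theta)$ is Lipschitz in $\theta$ with constant $O(n)$, uniformly in $b$. Taking arbitrarily fine finite nets of $\Theta$ gives
$$E\big[1_{\mathcal T}\sup_\theta R(b,\theta)\big]\le e^{o(n)}\sup_\theta\Pr\nolimits_{b,\theta}(\mathcal T).$$

Every $\pi_{\tau,h}$ is constant on the level sets of $(U,\boldsymbol n)$, and there are only polynomially many level sets. For any set $\mathcal B$ of labelings and any set $\mathcal H$ of values of $(\tau,h)$, it follows that
$$\sum_{b\in\mathcal B}\sup_{\mathcal H}\pi_{\tau,h}(b)\le e^{o(n)}\sup_{\mathcal H}\pi_{\tau,h}(\mathcal B).$$
Combining the two bounds,
$$E\Big[1_{\mathcal T}\sup_{\Theta\times\mathcal H}\sum_{b\in\mathcal B}\pi_{\tau,h}(b)R(b,\theta)\Big]\le e^{o(n)}\sup_{\mathcal H}\pi_{\tau,h}(\mathcal B)\ \sup_{b\in\mathcal B,\,\theta}\Pr\nolimits_{b,\theta}(\mathcal T). \tag{10}$$
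By (9), (10), and Markov's inequality, with probability tending to one,
$$\sup_\xi\sum_{b:\,D(b)\ge\delta n}\pi_{\tau,h}(b)R(b,\theta)\le e^{-c_1n/2}. \tag{11}$$

*Step 4: conclusion.* Take $\delta$ so small that $\delta n\le\min_kn_k(b^0)$ for large $L$, and set $h_0=0$. For fixed $L$, as $|h|\to\infty$, the probability that the label with the smallest $h_k$ occurs in $S$ tends to zero, uniformly in $\tau\le T_L$. Hence $\pi_{\tau,h}(D<\delta n)\to0$. Comparing (11) with (8) shows that the supremum of $\Lambda$ is attained.

For every small $\delta$, the same two bounds give
$$\Pr(D\ge\delta n\mid y,\hat\xi)\le e^{-c_1n/2+o(n)}.$$
This proves the second limit in the lemma, and (4) then gives the third.

Finally, fix $T$ and let $\tau\le T$. Consider the sites of true tissue 0 if $h_1\ge0$, and those of true tissue 1 if $h_1<0$. Under (1), given all other labels, each such site is mislabeled with probability at least $(1+e^{2dT})^{-1}$. Thus $D$ dominates a binomial variable with mean of order $n$. There are therefore $\delta,c_2>0$ such that $\pi_{\tau,h}(D<\delta n)\le e^{-c_2n}$ for all $\tau\le T$ and all $h$.

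Apply (10) to $\mathcal B=\{D<\delta n\}$ and add (11). With probability tending to one, $\sup_{\tau\le T}\Lambda$ is exponentially small in $n$. By (8), $\hat\tau>T$. ∎

### A.2 Proof of Lemma 2

We first take $h=0$ and write $\pi=\pi_{\tau,0}$.

*Step 1: contours.* Regard labels as elements of $\mathbb Z_M$. Call two edges adjacent if they lie on a common unit square. The edges on which the gradient of $b$ is nonzero split into connected components.

The restriction of the gradient to one component has zero circulation around every unit square. Since $d\ge2$, it is the gradient of a unique finitely supported function $\phi$, which we call a *contour*. Write $|\phi|$ for its number of edges. Then $b$ is the sum of its contours, and $U(b)=\sum|\phi|$. Call two contours *compatible* if their edge sets are disjoint and not adjacent. Any finite compatible family is the contour family of its sum.

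The support of $\phi$ lies in the smallest box containing its edges, whose sides are at most $|\phi|+1$. By (P3), the support has at most $|\phi|^2$ sites. The usual count of connected sets gives $K=K(d,M)$ such that at most $K^m$ contours of size $m$ have an edge within sup-distance $2m$ of a given site. Put $z=2+\log K$, and assume $\tau\ge z$.

Call $\phi$ *small* if $|\phi|\le\log L$ and its support lies in $S$. Subtracting the small contours from $b$ leaves a labeling $g$, the *coarse part* of $b$.

Every edge of a contour of $g$ has an endpoint in $S$. Such a contour either has size greater than $\log L$ or has a site outside $S$ in its support. In the second case, its box contains an edge leaving $S$. Summing over all contours that can occur in a coarse part,
$$\sum_\phi e^{-z|\phi|}\le n\sum_{m>\log L}e^{-2m}+O(L^{d-1})=O(L^{d-1}).$$
Consequently, for some constant $c_3$,
$$\sum_ge^{-zU(g)}\le\exp(c_3L^{d-1}). \tag{12}$$

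*Step 2: the law of the coarse part.* Let $Z(g)$ be the sum of $\prod e^{-\tau|\phi|}$ over compatible families of small contours that are compatible with $g$. The probability that the coarse part equals $g$ is
$$\pi^c(g)=e^{-\tau U(g)}Z(g)/C(\tau,0).$$
At most $U(g)K^m$ contours of size $m$ are incompatible with $g$. Hence
$$Z(g)\le Z(0)\le Z(g)\exp\Big\{U(g)\sum_mK^me^{-\tau m}\Big\}\le Z(g)e^{U(g)}.$$
By (12), $Z(0)\le C(\tau,0)\le Z(0)\exp(c_3L^{d-1})$. Therefore
$$\exp\{-(\tau+1)U(g)-c_3L^{d-1}\}\le\pi^c(g)\le e^{-\tau U(g)}. \tag{13}$$

*Step 3: small contours are negligible.* Let $w_\phi$ be the size of the support of $\phi$, and let $W$ be the sum of $w_\phi$ over the small contours of $b$. Deleting contours shows that any given small contours are all present with probability at most $\prod e^{-\tau|\phi|}$.

Put $\zeta=\tau/(2\log L)$, so that $\zeta w_\phi\le\tau|\phi|/2$ for small $\phi$. Expanding the product over contours and using $e^t-1\le te^t$,
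$$\log Ee^{\zeta W}\le\sum_{\phi\ \mathrm{small}}e^{-\tau|\phi|}(e^{\zeta w_\phi}-1)\le\zeta n\sum_mK^me^{-\tau m/2}=o(\zeta L^d).$$
For every $\delta>0$ and large $L$, it follows that $\pi(W\ge\delta L^d)\le e^{-\delta\zeta L^d/2}$.

Now $\zeta L^d/a\to\infty$ and $\rho(\bar b,\bar g)\le W/L^d$. Thus $\bar b$ and $\bar g$ are exponentially equivalent, and it suffices to prove the principle for $\bar g$ (Dembo and Zeitouni, 1998, Theorem 4.2.13). The rate function $I$ is good by (P1).

*Step 4: upper bound.* Let $F\subset\mathcal X$ be closed, and let $0<t<\inf_FI$. For large $L$, $\bar g\in F$ implies $U(g)>tL^{d-1}$. Otherwise, (P1) would give a limit point in $F$ that vanishes outside $\Omega$ and has $I\le t$. By (12) and (13),
$$\pi^c(\bar g\in F)\le\exp\{-(\tau-z)tL^{d-1}+c_3L^{d-1}\}=e^{-(t-o(1))a}.$$

*Step 5: lower bound.* Let $I(x)<\infty$, and take $x=0$ everywhere outside $\Omega$. For $\omega$ uniform on $[0,1)^d$, define $b_\omega(s)=x((s+\omega)/L)$. This is a labeling, by the definition of $S$. By (P2),
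$$EU(b_\omega)=L^d\sum_j|\{x(\cdot+e_j/L)\ne x\}|\le L^{d-1}I(x),$$
$$E\rho(\bar b_\omega,x)\le L^d\int_{|t|_\infty\le1/L}|\{x(\cdot+t)\ne x\}|\,dt\le2^dI(x)/L .$$
Choose $\omega$ for which $U(b_\omega)/L^{d-1}+L^{1/2}\rho(\bar b_\omega,x)$ is at most its mean. Then $U(b_\omega)\le\{I(x)+o(1)\}L^{d-1}$ and $\bar b_\omega\to x$.

The coarse part $g$ of $b_\omega$ has $U(g)\le U(b_\omega)$, and it differs from $b_\omega$ on at most $U(b_\omega)\log L=o(L^d)$ sites. Thus $\bar g\to x$, and (13) gives $\pi^c(g)\ge e^{-(I(x)+o(1))a}$. This completes the case $h=0$.

*Step 6: tilting.* Uniformly in $b$, we have $h^T\boldsymbol n(b)=a\{\boldsymbol\lambda^TV(\bar b)+o(1)\}$, and $V$ is bounded and continuous. Varadhan's lemma gives both assertions, with $\max_x\{\boldsymbol\lambda^TV(x)-I(x)\}$ in place of $\psi(\lambda_{\max})$.

By (P3), $I(x)\ge\mathrm{Per}\{x\ne0\}$, so this maximum is at most $\psi(\lambda_{\max})$. Equality is attained by filling a maximizer in (2) with a label $k$ for which $\lambda_k=\lambda_{\max}$. ∎

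### A.3 Proof of Theorem 1

Every subsequence has a further subsequence along which the limits in Lemma 1 hold almost surely. Here and below, we may therefore treat $(\hat\tau,\hat h)$ as a deterministic sequence with these limits. Put $a=\hat\tau L^{d-1}$ and
$$\Psi_L(\boldsymbol\lambda)=a^{-1}\log\{C(\hat\tau,\hat\tau\boldsymbol\lambda/L)/C(\hat\tau,0)\}.$$
This function is convex. Its gradient at $L\hat h/\hat\tau$ is $v_L=E_{\hat\tau,\hat h}[\boldsymbol n]/L^d$, which tends to $v$. Hence $L\hat h/\hat\tau$ minimizes $\Psi_L(\boldsymbol\lambda)-\boldsymbol\lambda^Tv_L$.

By Lemma 2, these convex functions converge pointwise, and hence locally uniformly, to
$$\{\psi(\lambda_{\max})-\lambda_{\max}\bar v\}+\sum_{k\geq1}v_k(\lambda_{\max}-\lambda_k).$$
The limit is coercive, because $v_k>0$, $\bar v<|\Omega|$, and $\psi(\lambda)\ge\max\{0,\lambda|\Omega|-\mathrm{Per}(\Omega)\}$. Its minimizers are exactly the vectors $\lambda\mathbf 1$ with $\lambda\in\mathcal L(\bar v)$. By convexity, the minimizers of the approximating functions approach this set.

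If $\bar v<v^*$, then (3) gives $\mathcal L(\bar v)=\{\kappa\}$. ∎

### A.4 Proof of Theorem 2

(a) Put $\mathrm{def}(A)=\mathrm{Per}(A)-\kappa|A|$. For $A\subset\Omega$, this is nonnegative, and it vanishes only when $A$ is null or equals $A^*$. By Theorem 1 and Lemma 2, the rate function of the fitted field is
$$\tfrac12\Big[\mathrm{def}\{x\ne0\}+\sum_{k\ge1}\mathrm{def}\{x=k\}\Big]$$
for $x$ supported in $\Omega$. Its zeros are the $M$ maps $k1_{A^*}$. The fitted law therefore concentrates on arbitrarily small neighborhoods of these maps. Since $E\,V_k(\bar b)\to v_k$, their limiting weights are $p_k$.

(b) The proofs of Theorem 1 and of part (a) use only that the granularity diverges and that the mean volumes converge. They therefore apply to $\pi^*=\pi_{\hat\tau,h_L^*(\hat\tau)\mathbf 1}$, whose mean volumes all equal $v^*/M$ by symmetry. Under $\pi^*$, each of the $M$ maps has limiting weight $1/M$. Since $V$ is bounded, for every $u\in\mathbb R^{M-1}$,
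$$\Phi_L(u):=\log E_{\pi^*}e^{u^TV(\bar b)}\to\Phi(u):=\log\Big\{\frac1M\Big(1+\sum_{k\ge1}e^{v^*u_k}\Big)\Big\}.$$
The vector $\hat u=L^d\{\hat h-h_L^*(\hat\tau)\mathbf 1\}$ minimizes $\Phi_L(u)-u^Tv_L$. The limit $\Phi(u)-u^Tv$ has the unique minimizer $u^0$ given by $v^*u^0_k=\log(p_k/p_0)$. By convexity, $\hat u\to u^0$.

(c) The difference of log-likelihoods equals
$$-\log E[e^{-\hat u^TV(\bar b)}\mid y,\hat\xi]-\Phi_L(\hat u).$$
By Lemma 1, $V(\bar b)\to v$ under the conditional law. The difference therefore tends to
$$v^Tu^0-\Phi(u^0)=\sum_kp_k\log(Mp_k).$$
This is less than $\log M$ because every $p_k$ is positive.

Finally,
$$-L^{-2d}\partial_h^2\ell=\mathrm{Var}\{V(\bar b)\}-\mathrm{Var}\{V(\bar b)\mid y\}.$$
The first term converges to $v^*\mathrm{diag}(v)-vv^T$ by (a), and the second tends to zero by Lemma 1. ∎

### A.5 Proof of Theorem 3

For $0<u<v^*$, let $B(u)$ be the bracket in the definition of $B$. It is positive by (P1) and (A4). Let $\mathcal A_u$ and $\mathcal B_u$ be the sets of labelings for which $n_1+\dots+n_{M-1}$ is, respectively, less than and equal to $\lfloor uL^d\rfloor$. By Theorem 2(a), $\pi_{\hat\tau,\hat h}(\mathcal A_u)\to p_0\in(0,1)$.

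The rate functions in Lemma 2 are good. Applying the upper bound to the closed sets $\{x:||\{x\ne0\}|-u|\le\epsilon\}$ and letting $\epsilon\downarrow0$ gives
$$\pi_{\hat\tau,\hat h}(\mathcal B_u)\le e^{-(B(u)-o(1))a},\qquad \pi_{\hat\tau,0}(\mathcal B_u)\le e^{-(2du^{1-1/d}-o(1))a}, \tag{14}$$
where the second bound uses (P3).

(a) A single-site chain can leave $\mathcal A_u$ only by entering $\mathcal B_u$. Testing the variational formula for the spectral gap with $1_{\mathcal A_u}$ bounds the gap by
$$\frac{\pi_{\hat\tau,\hat h}(\mathcal B_u)}{\pi_{\hat\tau,\hat h}(\mathcal A_u)\,\pi_{\hat\tau,\hat h}(\mathcal A_u^c)}.$$
Now choose $u$ with $B(u)>B'$ and apply (14).

(b) We use a monotone comparison, in the spirit of Schonmann (1994). By Theorem 1, $\hat h>0$ for large $L$. Choose $u<v_1/2$ so small that
$$2c:=2du^{1-1/d}-r\kappa u>0.$$
Condition on the initial state lying in $\mathcal A_u$, an event of probability $p_0+o(1)$.

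Realize the sampler through lazy steps. Each lazy step picks a uniform site and a uniform label in $\{0,1\}$, and accepts that label with the Metropolis probability. The steps at which the label differs from the current one are the Metropolis updates. With probability tending to one, the first $e^{ca}$ updates occur within $3e^{ca}$ lazy steps.

The probability of accepting label 1 increases with $h$ and with the neighboring labels, and the probability of accepting label 0 decreases with them. Using common random numbers, we can therefore construct a lazy chain $b^+$ with the fixed field $r\hat h$ and the same initial state. It dominates the SAEM chain site by site for as long as the latter uses fields at most $r\hat h$.

Since $C(\hat\tau,\hat h)\ge C(\hat\tau,0)$, the conditioned initial law is bounded above by the measure
$$\pi_{\hat\tau,0}(b)\,e^{r\hat hn_1(b)}\big/\pi_{\hat\tau,\hat h}(\mathcal A_u).$$
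This measure is invariant for $b^+$, so the bound holds at every step. We have $r\hat huL^d=(r\kappa u+o(1))a$. By (14), $b^+$ lies in $\mathcal B_u$ at any given step with probability at most $e^{-(2c-o(1))a}$. A union bound shows that, with probability tending to one, $b^+$ stays in $\mathcal A_u$ for $3e^{ca}$ steps.

The conditional mean in (7) increases with $h$, and it equals $(v_1+o(1))L^d$ at $\hat h$. We now argue by induction on $i$. If $\hat h=h^0\le\dots\le h^{i-1}\le r\hat h$ and iteration $i$ ends within $e^{ca}$ updates, then $\bar n^{\,i}\le uL^d$. For large $L$, it follows that
$$h^i-h^{i-1}\ge\gamma_i\{v_1-u-o(1)\}L^d\ge\gamma_iv_1L^d/3. \qquad ∎$$
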